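# Bounding the Simultaneous Communication for Majority of Majorities of Any Block-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

No explicit function is known to be hard in the number-on-the-forehead model once the number of players is much larger than $\log n$, even for deterministic protocols with one simultaneous message per player. Babai, Gál, Kimmel and Lokam proposed majority of majorities and majority of thresholds, with wide blocks, as candidates for passing this barrier. We show that both candidates fail. For every block-width polynomial in $n$, they have deterministic simultaneous protocols with $O(\log n)$ players and $O(\log^2 n)$ bits in total. We view each function as the empirical risk of a linear model and recover it from the marginals that the players see, by approximating the loss modulo one. The method extends to arbitrary inner functions on narrow blocks and, with polylogarithmically many players, to all of $\mathsf{ACC}^0\circ\mathsf{THR}$.

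## 1 Introduction

In the number-on-the-forehead model (Chandra et al., 1983), the input is split into $k$ parts and player $j$ sees every part except the $j$-th. The known lower bounds for explicit functions become trivial when $k$ exceeds the logarithm of the input length. This *$\log n$ barrier* persists for deterministic *simultaneous* protocols, in which each player sends one message to a referee who sees none of the input.

Passing the barrier would matter for circuit complexity. Functions in $\mathsf{ACC}^0$ have simultaneous protocols of polylogarithmic cost with polylogarithmically many players (Yao, 1990; Håstad and Goldmann, 1991; Beigel and Tarui, 1994). A hard function built from a few layers of majority gates would therefore place majority outside $\mathsf{ACC}^0$.

**The candidates.** Babai et al. (2003) suggested two such functions. The input is an $n\times k$ table of $t$-bit cells, and player $j$ misses column $j$. The parameter $t$ is the *block-width*. The function $\mathrm{MAJ}\circ\mathrm{MAJ}_t$ asks whether at least half of the rows contain at least $kt/2$ ones. The function $\mathrm{MAJ}\circ\mathrm{THR}_t$ reads the cells as binary numbers and asks whether at least half of the row sums reach a given threshold.

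Babai et al. showed that $t=1$ is easy, and Hamoudi (2018) extended this to constant $t$. Widths such as $t=\sqrt n$ were expected to be hard. To our knowledge, no efficient protocol with polylogarithmically many players was known even for $t=\log n$.

**Risk from marginals.** Both functions are determined by the empirical risk of a fixed linear classifier under the zero-one loss. Our starting point is an argument of Zhou et al. (2024) about private synthetic data. They replace a Lipschitz loss by a polynomial whose monomials involve at most $d$ attributes. Up to an error of $O(1/\sqrt d)$, the risk is then a linear function of the marginals of order $d$. In our setting every marginal of order $k-1$ is visible to some player, so an approximation of this kind gives a simultaneous protocol.

The obstacle is accuracy. We need the number of accepted rows exactly, whereas every real approximation of majority by such terms has error $\Omega(1/\sqrt k)$ on some row. We therefore scale the loss down and approximate it only *modulo one*. The referee can discard the integer errors, and the remaining error is exponentially small in $k$.

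### 1.1 Our Contributions

- In Section 3.1, we bound the error of approximation modulo one. For an arbitrary loss on $k$ attributes with $Q$ values each, it decays like $e^{-k/(2Q)}$. For linear models, the rate of decay does not depend on the number of values.

- In Section 3.2, we rule out both candidates. With $k\ge C\log(nt)$ players, they have deterministic simultaneous protocols of cost $O(\log^2(nt))$ (Theorem 3.5). The inner gates may be any symmetric functions or any threshold functions with real weights. We also obtain protocols for arbitrary inner functions, for $\mathsf{ACC}^0\circ\mathsf{THR}$, and for generalized addressing over every abelian group.

- In Section 4, we examine tightness. For polynomial $t$, the number of players at which $\mathrm{MAJ}\circ\mathrm{MAJ}_t$ becomes easy is $\Theta(\log n)$. For arbitrary losses, we find the exact exponential rate of the approximation error. It follows that protocols of our form need $\Theta(2^t\log(n)/t)$ players to handle all inner functions.

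### 1.2 Related Work

Babai et al. (1992) proved that generalized inner product requires $\Omega(n/4^k)$ bits, and Grolmusz (1994) showed that it becomes easy at about $\log n$ players. For $t=1$ and a symmetric outer function, Babai et al. (2003) gave simultaneous protocols of cost $O(\log^3 n)$ for a class of inner functions that includes majority. Ada et al. (2015) extended this to all inner functions.

The closest results concern $t>1$. Chattopadhyay and Saks (2014) handle arbitrary inner functions with a number of players exponential in $t$, using either interaction or public randomness. Hamoudi (2018) gives a deterministic simultaneous protocol for symmetric inner functions, with cost and number of players doubly exponential in $t$. For the two candidates, we reduce the dependence on $t$ to logarithmic in the number of players and polylogarithmic in the cost. For arbitrary inner functions, we remove both interaction and randomness.

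Generalized addressing over $\mathbb Z_2^r$ is easy for logarithmically many players (Babai et al., 2003). For the cyclic group of order $m$, Ambainis (1996) obtained cost $m^{\epsilon}$ with polylogarithmically many players.

Several of our tools have earlier sources. Assigning each monomial to a player who sees it is due to Håstad and Goldmann (1991). Approximation modulo one was introduced on the Boolean cube by Bhrushundi et al. (2019), under the name *torus polynomials*. Sampling terms from a Fourier expansion follows Bruck and Smolensky (1992). Grolmusz (1999) gave multiparty protocols for functions of small spectral norm over $\mathbb Z_2^N$. That norm is exponential for majority, so it is essential that Theorem 3.2 allows arbitrary complex factors.

## 2 Notation and Background

We write $[k]=\{1,\dots,k\}$, take $\log$ to base 2, and let $\|a\|_{\mathbb T}$ be the distance from $a$ to the nearest integer. Throughout, $X=X_1\times\dots\times X_k$ is a product of $k\ge2$ finite nonempty sets, and $x_{-j}$ is $x$ without its $j$-th coordinate. The letter $C$ denotes a sufficiently large absolute constant.

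### 2.1 Data and Marginals

A dataset is a table with rows $v_1,\dots,v_n\in(\{0,1\}^t)^k$. We regard it as a point of $X$ whose $j$-th coordinate is column $j$. Its *marginal* on $q\subseteq[k]$ records how many rows take each combination of values in the columns $q$. If $F$ depends only on those columns, then $\sum_iF(v_i)$ is a linear function of this marginal.

Given Boolean losses $g_1,\dots,g_n$, the *count* is
$$G=\sum_{i=1}^n g_i(v_i)\in\{0,\dots,n\}.$$
It determines every symmetric function of $g_1(v_1),\dots,g_n(v_n)$.

### 2.2 Linear Models and Circuits

A *threshold gate* is a function $\mathbb I[\langle w,z\rangle\ge\theta]$ of Boolean variables $z$, with real $w$ and $\theta$. A *symmetric gate* depends only on how many of its inputs equal one. We use *linear gate* for either kind, applied to a subset of the variables. The class $\mathsf{ACC}^0\circ\mathsf{THR}$ consists of polynomial-size $\mathsf{ACC}^0$ circuits whose inputs are threshold gates.

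**Theorem 2.1** (Muroga, 1971). *Every threshold gate on $N\ge2$ variables can be written with integer weights of absolute value $2^{O(N\log N)}$.*

**Theorem 2.2** (Beigel and Tarui, 1994). *For fixed depth and modulus, an $\mathsf{ACC}^0$ circuit of size $s$ equals a symmetric function of $2^{(\log s)^{O(1)}}$ conjunctions, each of $(\log s)^{O(1)}$ literals.*

### 2.3 Polynomial Approximation

A polynomial whose monomials each involve fewer than $k$ attributes is a sum of functions that each omit one attribute.

**Definition 2.3** (Error Modulo One). For $f:X\to\mathbb R$ and $d\le k$, let
$$\operatorname{err}_d(f)=\min_{F_1,\dots,F_d}\ \max_{x\in X}\Big\|f(x)-\sum_{j=1}^dF_j(x_{-j})\Big\|_{\mathbb T},$$
where the $F_j$ are real-valued. We write $\operatorname{err}=\operatorname{err}_k$.

The following properties are immediate from the definition.

- **(P1)** $\operatorname{err}_d(f+f')\le\operatorname{err}_d(f)+\operatorname{err}_d(f')$, and $\operatorname{err}_d(f)\le\max_x\|f(x)\|_{\mathbb T}$.
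- **(P2)** For any maps $h_j$, the function $f(h_1(x_1),\dots,h_k(x_k))$ has error at most that of $f$.
- **(P3)** $\operatorname{err}_d(f)$ is the largest value of $\operatorname{err}(f')$ over the functions $f'$ of $d$ coordinates obtained by fixing $x_{d+1},\dots,x_k$.

**Definition 2.4** (Product Norm). For $f:X\to\mathbb C$, let $\|f\|_\otimes$ be the least value of $\sum_r|c_r|$ over all finite expansions
$$f(x)=\sum_rc_r\prod_{j=1}^k\phi_{rj}(x_j),\qquad c_r\in\mathbb C,\quad \phi_{rj}:X_j\to\mathbb C,\quad|\phi_{rj}|\le1.$$

This is the complex projective tensor norm. It satisfies $\|ff'\|_\otimes\le\|f\|_\otimes\|f'\|_\otimes$, as one sees by multiplying expansions.

### 2.4 Simultaneous Protocols

In a deterministic simultaneous protocol, player $j$ sends a function of $x_{-j}$, and the referee computes the answer from the messages alone. The *cost* is the total number of bits sent. In an *interactive* protocol, the players take turns broadcasting.

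**Theorem 2.5** (Babai et al., 1992). *For $t=1$, every deterministic interactive protocol for the parity of the number of all-one rows has cost $\Omega(n/4^k)$.*

## 3 Upper Bound on the Communication

Section 3.1 proves two approximation bounds, and Section 3.2 turns them into protocols. The random choices in our proofs are made once and work for all inputs, so the protocols are deterministic.

### 3.1 Bounding the Approximation Error Modulo One

Our first bound makes no assumption on the loss.

**Theorem 3.1.** *For $Q,k\ge2$ and every $f:[Q]^k\to\mathbb R$,*
$$\operatorname{err}(f)\le\sqrt{k\ln Q}\,\Big(1-\frac1Q\Big)^{k/2}.$$

The idea is to subtract from each value of $f$ a random neighboring integer. This leaves $f$ unchanged modulo one and turns it into independent noise of mean zero. The functions that no proper marginal detects form a subspace containing only a $(1-1/Q)^k$ fraction of the dimensions, so the noise has a small projection onto it. The proof appears in Appendix A.1.

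Applied directly to $t$-bit cells, this bound needs more than $2^t$ players. For linear models we can do much better.

**Theorem 3.2.** *Let $f:X\to\mathbb R$ satisfy $\|f\|_\otimes\le\Lambda$, where $\Lambda\ge1$. Then*
$$\operatorname{err}(f)\le8\big(\Lambda^2\ln(4|X|)\big)^{1/3}e^{-k/600}.$$

Here we randomly round each factor $\phi_{rj}(x_j)$ to a $Q$-th root of unity, which reduces every attribute to $Q$ values. The regular $Q$-gon contains the disc of radius $\cos(\pi/Q)$. Hence making the rounding unbiased inflates a product of $k$ factors by only $e^{O(k/Q^2)}$. Theorem 3.1 gains a factor $e^{-k/(2Q)}$, and for a large constant $Q$ the gain exceeds the loss. Appendix A.2 gives the details.

The next lemma, proved in Appendix A.3, shows that linear models have small product norm.

**Lemma 3.3.** *Let $H$ be a finite abelian group, let $a_j:X_j\to H$, and let $f(x)=\mathbb I[\sum_ja_j(x_j)\in S]$ for some $S\subseteq H$.*

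1. *We have $\|f\|_\otimes\le\sqrt{|S|}$.*
2. *If $H=\mathbb Z_W$ and $S$ is a cyclic interval, then $\|f\|_\otimes\le2+\ln W$.*

*Consequently, a linear gate on $N\ge2$ variables has product norm $O(N\log N)$ under every partition of the variables.*

### 3.2 Simultaneous Protocols from Marginals

Let $G:X\to\{0,\dots,n\}$, and fix functions $F_1,\dots,F_d$ that attain $\operatorname{err}_d(G/(n+1))$.

> **Protocol 1: Computing $G$**
>
> **Player $j\le d$:** Round $F_j(x_{-j})$ to the nearest multiple of $\frac1{4d(n+1)}$ and send it modulo one. The other players stay silent.
>
> **Referee:** Add the messages. Output the $a\in\{0,\dots,n\}$ for which $\frac a{n+1}$ is closest to the sum modulo one.

**Lemma 3.4.** *If $\operatorname{err}_d\big(\frac G{n+1}\big)\le\frac1{4(n+1)}$, then Protocol 1 outputs $G(x)$ on every input, and each message has $\lceil\log(4d(n+1))\rceil$ bits. For a count $G=\sum_ig_i(v_i)$, it suffices that*
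$$\operatorname{err}_d\Big(\frac{g_i}{n+1}\Big)\le\frac1{4n(n+1)}\quad\text{for all }i.\tag{1}$$

Suppose all rows use the same loss and we add up the approximations in (1). Then each message is, before rounding, a single linear function of the marginal its sender sees. Combining Lemma 3.4 with Theorem 3.2 gives our main result.

**Theorem 3.5.** *Let $n\ge2$, $t\ge1$ and $k\ge d=\lceil C\log(nt)\rceil$. Let $g_1,\dots,g_n$ be linear gates on $kt$ variables. Then their count has a deterministic simultaneous protocol in which $d$ players send $O(\log(nd))$ bits each. In particular, $\mathrm{MAJ}\circ\mathrm{MAJ}_t$ and $\mathrm{MAJ}\circ\mathrm{THR}_t$ have such protocols of cost $O(\log^2(nt))$.*

Using Theorem 3.1 instead removes all assumptions on the inner functions.

**Corollary 3.6.** *Let $g_1,\dots,g_n$ be arbitrary Boolean functions, and let $k\ge d=\lceil C2^t(t+\log n)\rceil$. Then their count has a deterministic simultaneous protocol in which $d$ players send $O(t+\log n)$ bits each.*

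The argument does not need the gates to read disjoint sets of variables, so it also applies to circuits.

**Corollary 3.7.** *Let $f$ be a function of $N\ge2$ variables that is a symmetric function of $n$ conjunctions, each of at most $w\ge1$ linear gates. Let $d=\lceil C(\log n+w\log N)\rceil$. Under every partition of the variables among $k\ge d$ players, $f$ has a deterministic simultaneous protocol of cost $O(d^2)$.*

*In particular, every function in $\mathsf{ACC}^0\circ\mathsf{THR}$ has such a protocol of polylogarithmic cost once $k$ exceeds a suitable polynomial in $\log N$.*

In *generalized addressing* over a group $H$, the first part of the input is a table $T:H\to\{0,1\}$, the other parts are $x_2,\dots,x_k\in H$, and the output is $T(x_2+\dots+x_k)$.

**Corollary 3.8.** *For every abelian group of order $m\ge4$ and every $k\ge C\log m$, generalized addressing has a deterministic simultaneous protocol of cost $O(\log m\log\log m)$.*

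Appendices A.4 and A.5 contain the proofs.

## 4 Lower Bound on the Number of Players

We first show that logarithmically many players are necessary for $\mathrm{MAJ}\circ\mathrm{MAJ}_t$, and that its cost decays exponentially in $k$ up to that point. The lower bound below is essentially known from the case $t=1$ (Ada et al., 2015). We include a short derivation.

**Theorem 4.1.** *For all $n,k\ge2$ and $t\ge1$, the following hold for $\mathrm{MAJ}\circ\mathrm{MAJ}_t$.*

- *There is a deterministic simultaneous protocol of cost $O\big(k^2+k^2\,n\,e^{-k/1500}\log^2(2t)\big)$.*
- *Every deterministic interactive protocol has cost at least $\Omega\big(n/(4^k\log n)\big)-O(k^2)$.*

Thus the cost is $n^{\Omega(1)}$ for $k\le0.49\log n$. For polynomial $t$, Theorem 3.5 shows that it drops to $O(\log^2n)$ at $O(\log n)$ players.

Next we ask whether Corollary 3.6 must use exponentially many players in $t$. Define
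$$\beta_Q=\Big(\big(1-\tfrac1Q\big)\,Q^{-1/(Q-1)}\Big)^{1/2},\qquad\text{so that}\qquad\frac{\ln Q}{2Q}\le\ln\frac1{\beta_Q}\le\frac{1+\ln Q}{2(Q-1)}.\tag{2}$$

**Theorem 4.2.** *For all $Q,k\ge2$,*
$$\tfrac14\,\beta_Q^{\,k}\ \le\ \sup_{f:[Q]^k\to\mathbb R}\operatorname{err}(f)\ \le\ 20\,(k\log Q)^{3/2}\,\beta_Q^{\,k}.$$

The supremum is the covering radius of a lattice in a suitable norm. We bound it from below by comparing volumes. For the upper bound, the symmetries of the lattice allow us to apply the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024).

A *summation protocol* is one in which the players send arbitrary elements of $\mathbb R/\mathbb Z$ and the referee acts as in Protocol 1.

**Corollary 4.3.** *Let $n\ge\max\{2^t,8\}$. The least $k$ for which every count of $n$ Boolean losses has a summation protocol is $\Theta(2^t\log(n)/t)$. Messages of $O(\log n)$ bits suffice for the upper bound.*

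The lower bound in this corollary applies only to summation protocols. The proofs for this section are in Appendix B.

## 5 Conclusions and Future Work

Widening the blocks of majority of majorities or majority of thresholds to any polynomial width does not take these functions past the $\log n$ barrier. More generally, a proof that majority lies outside $\mathsf{ACC}^0$ through simultaneous communication must use a hard function outside $\mathsf{ACC}^0\circ\mathsf{THR}$.

Three questions remain. (1) We have not optimized constants, and the leading constant in the $\Theta(\log n)$ threshold is open. (2) General simultaneous protocols might handle arbitrary inner functions with fewer players than summation protocols need. (3) Our argument does not reach majority circuits of depth three, which remain candidates for passing the barrier.

## 6 Ethical Aspects and Broader Impact

This work is theoretical and uses no data. Although the method originates in private data analysis, our protocols carry no privacy guarantee.

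## A Proofs in Section 3

### A.1 Proof of Theorem 3.1

On $\mathbb R^{[Q]^k}$, let $A_j$ be the operator that averages over coordinate $j$. These operators are commuting orthogonal projections, so
$$\Pi=\prod_{j=1}^k(I-A_j)$$
is an orthogonal projection too.

The kernel of $\Pi$ consists exactly of the sums $\sum_jF_j(x_{-j})$. Indeed, $I-A_j$ annihilates $F_j$. Conversely, if $\Pi P=0$, then expanding the product writes $P$ as a signed sum of functions that have each been averaged over some coordinate.

Every diagonal entry of $\Pi$ equals $\nu=(1-1/Q)^k$. Since $\Pi$ is symmetric and idempotent, $\sum_y\Pi_{xy}^2=\nu$ for every $x$.

Independently for each $y$, choose $Z(y)\in\{\lfloor f(y)\rfloor,\lfloor f(y)\rfloor+1\}$ with mean $f(y)$, and put $Y=f-Z$. Each $Y(y)$ has mean zero and lies in an interval of length one. Hoeffding's inequality gives
$$\Pr\big[|(\Pi Y)(x)|>s\big]\le2e^{-2s^2/\nu}.$$
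Take $s=\sqrt{\nu k\ln Q}$. A union bound over $x$ gives failure probability at most $2Q^{-k}<1$, so some choice of $Z$ has $\|\Pi Y\|_\infty\le s$. For this choice,
$$f=Z+(Y-\Pi Y)+\Pi Y.$$
The first term is integer-valued and the second lies in $\ker\Pi$. Hence $\operatorname{err}(f)\le s$. ∎

### A.2 Proof of Theorem 3.2

Put $M=\ln(4|X|)$ and $\delta=5(\Lambda^2M)^{1/3}e^{-k/600}$. We may assume $f\ne0$ and $\delta\le1$, since the claim is otherwise trivial. Take an expansion as in Definition 2.4 with $\Lambda_0=\sum_r|c_r|\le\Lambda$. Let $\omega=e^{2\pi\mathrm i/40}$ and $\kappa=\cos(\pi/40)$.

*Rounding the factors.* Choose an index $r$ with probability $|c_r|/\Lambda_0$. The convex hull of the powers of $\omega$ contains the disc of radius $\kappa$ about the origin. So, given $r$, we can choose random values $h_j(x_j)\in\mathbb Z_{40}$, independently for all $j$ and $x_j$, such that
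$$\mathbb E\big[\omega^{h_j(x_j)}\mid r\big]=\kappa\,\phi_{rj}(x_j).$$
Define the random function
$$\tilde f(x)=\Lambda_0\,\kappa^{-k}\operatorname{Re}\Big(\frac{c_r}{|c_r|}\,\omega^{h_1(x_1)+\dots+h_k(x_k)}\Big).$$
By independence, $\mathbb E\tilde f(x)=\operatorname{Re}f(x)=f(x)$. Also $|\tilde f|\le B$, where $B=\Lambda\kappa^{-k}$. Since $\kappa^{-2}=1+\tan^2(\pi/40)<1+1/160$, we have $B^2\le\Lambda^2e^{k/160}$.

*Sampling.* Take independent copies $\tilde f_1,\dots,\tilde f_R$, where
$$R=\lceil2B^2M/\delta^2\rceil\le3B^2M/\delta^2.$$
By Hoeffding's inequality and a union bound, their average differs from $f$ by more than $\delta$ at some point with probability at most $2|X|e^{-R\delta^2/(2B^2)}\le1/2$. Fix copies for which this does not happen.

*Approximating each sample.* Each $\tilde f_\ell/R$ is a real function of $(h_1(x_1),\dots,h_k(x_k))\in\mathbb Z_{40}^k$, for its own maps $h_j$. By (P2) and Theorem 3.1,
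$$\operatorname{err}(\tilde f_\ell/R)\le\sqrt{k\ln40}\;e^{-k/80}\le2\sqrt k\,e^{-k/80}.$$
Now (P1) gives
$$\operatorname{err}(f)\le\delta+2R\sqrt k\,e^{-k/80}\le\delta+\frac{6\Lambda^2M}{\delta^2}\sqrt k\,e^{-k/160}.$$
The function $\sqrt k\,e^{-k/800}$ has maximum $20e^{-1/2}<12.5$, and $\frac1{160}-\frac1{800}=\frac1{200}$. Therefore
$$\operatorname{err}(f)\le\delta+\frac{75\Lambda^2M}{\delta^2}e^{-k/200}=(5+3)(\Lambda^2M)^{1/3}e^{-k/600}.\qquad∎$$

### A.3 Proof of Lemma 3.3

Expand the indicator of $S$ in the characters of $H$ as $\sum_\chi c_\chi\chi$. Then
$$f(x)=\sum_\chi c_\chi\prod_j\chi(a_j(x_j)),$$
so $\|f\|_\otimes\le\sum_\chi|c_\chi|$. Parseval's identity gives $\sum_\chi|c_\chi|^2=|S|/|H|$, and the first claim follows by Cauchy–Schwarz.

For an interval in $\mathbb Z_W$ we have $|c_0|\le1$. For $0<r<W$, summing a geometric series gives
$$|c_r|\le\frac1{W\sin(\pi r/W)}\le\frac1{2\min\{r,W-r\}}.$$
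The total is at most $1+\sum_{r=1}^{\lfloor W/2\rfloor}1/r\le2+\ln W$.

For a symmetric gate, let $a_j$ count the ones among its inputs in part $j$, and apply the first claim in $\mathbb Z_{N+1}$. For a threshold gate, take the weights from Theorem 2.1 and let $a_j$ be the weighted sum over part $j$. The total sum lies in a range of $W=2^{O(N\log N)}$ consecutive integers. Reduction modulo $W$ is injective on this range and maps the accepted values to a cyclic interval. The second claim then applies. ∎

### A.4 Proof of Lemma 3.4

Rounding changes each message by at most $\frac1{8d(n+1)}$. Modulo one, the sum of the messages is therefore within
$$\frac1{4(n+1)}+\frac1{8(n+1)}<\frac1{2(n+1)}$$
of $G(x)/(n+1)$. The points $a/(n+1)$ are spaced $1/(n+1)$ apart on the circle, so the referee is correct. Each message takes one of $4d(n+1)$ values.

For a count, the map from the table to its $i$-th row acts separately on each column. Thus (P1) and (P2) give $\operatorname{err}_d(G/(n+1))\le\sum_i\operatorname{err}_d(g_i/(n+1))$, and (1) suffices. ∎

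### A.5 Proofs of Theorem 3.5 and Corollaries 3.6–3.8

**Theorem 3.5.** Fixing attributes $d+1,\dots,k$ turns $g_i$ into a linear gate on $dt$ variables. By Lemma 3.3, its product norm is $O((dt)^2)$. Its domain has size $2^{dt}$. Theorem 3.2 and (P3) give
$$\operatorname{err}_d\Big(\frac{g_i}{n+1}\Big)=O\big((dt)^{5/3}e^{-d/600}\big)=O\big(t^2e^{-d/700}\big).$$
For $d=\lceil C\log(nt)\rceil$ with $C$ large, this implies (1). Lemma 3.4 supplies the protocol. The inner functions of both candidates are threshold gates, so the referee finishes by comparing the count with $n/2$. ∎

**Corollary 3.6.** Put $Q=2^t$, so that $d=\lceil CQ\log(nQ)\rceil$. Theorem 3.1 and (P3) bound the left side of (1) by
$$\sqrt{d\ln Q}\;e^{-d/(2Q)}\le\sqrt{2C}\,(nQ)^{3/2-C/2}.$$
Hence (1) holds for large $C$. ∎

**Corollary 3.7.** Let $G$ count the satisfied conjunctions, and fix the parts $d+1,\dots,k$. By Lemma 3.3 and submultiplicativity, each conjunction has product norm $N^{O(w)}$. The same bound then holds for $G/(n+1)$. The domain has size at most $2^N$, so Theorem 3.2 and (P3) give
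$$\operatorname{err}_d\Big(\frac G{n+1}\Big)\le N^{O(w)}e^{-d/600}\le\frac1{4(n+1)}.$$
Lemma 3.4 gives cost $O(d\log(dn))=O(d^2)$.

For $\mathsf{ACC}^0\circ\mathsf{THR}$, apply Theorem 2.2 to the circuit above the threshold gates. The negation of a threshold gate is again a threshold gate. The function therefore has the required form, with $\log n$ and $w$ polylogarithmic in $N$. ∎

**Corollary 3.8.** Write the output as
$$G=\sum_{a\in H}T(a)\,\mathbb I[x_2+\dots+x_k=a].$$
Fix the parts beyond $d=\lceil C\log m\rceil$. Each indicator has product norm at most one by Lemma 3.3, and $T(a)$ depends only on the first part. Thus $\|G\|_\otimes\le m$ on a domain of size at most $2^mm^d$. Theorem 3.2 and (P3) give $\operatorname{err}_d(G/2)\le1/8$ for large $C$. By Lemma 3.4 with $n=1$, it suffices for $d$ players to send $\lceil\log(8d)\rceil$ bits each. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

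*Upper bound.* Replace each cell by its number of ones. A row is now a point of $\{0,\dots,t\}^k$, and by Lemma 3.3 the inner function has product norm at most $2+\ln(kt+1)$. Theorem 3.2 bounds the error of any scaled-down copy of this function by $O(k\log(2t)\,e^{-k/600})$.

Let $b=\lfloor c\,e^{k/1500}/\log(2t)\rfloor$ for a small absolute constant $c>0$. If $b\ge1$, then (1) holds with $d=k$ for every batch of at most $b$ rows. Protocol 1 counts one batch with $O(k\log(kb))=O(k^2)$ bits. Running it on $\lceil n/b\rceil$ batches gives the claimed cost.

If $b=0$, then $e^{k/1500}=O(\log(2t))$. In this case player 1 sends the visible sum of each row, and player 2 sends the entries of column 1. This costs $O(nk\log(2t))$ bits, which is within the bound.

*Lower bound.* Restrict every cell to be all zeros or all ones. The inner function becomes $\mathbb I[\sum_jy_j\ge a]$ on $\{0,1\}^k$, where $a=\lceil k/2\rceil$. Its multilinear expansion has integer coefficients of absolute value at most $2^k$. The coefficient of $y_1\cdots y_k$ is
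$$\sum_{s\ge a}(-1)^{k-s}\binom ks=(-1)^{k-a}\binom{k-1}{a-1}\ne0.$$

Suppose there is a protocol of cost $K$. Given a table with $\lfloor n/2\rfloor$ rows, the players can pad it with all-zero and all-one rows to compare its count with any chosen value. Binary search finds the count with $O(K\log n)$ bits.

Next, assign each monomial of degree less than $k$ to a player who sees it. Each player announces the total contribution of the assigned monomials over all rows, using $O(k+\log n)$ bits. Subtracting these totals from the count and dividing by the top coefficient gives the number of all-one rows. By Theorem 2.5,
$$K\log n+k(k+\log n)=\Omega(n/4^k),$$
which proves the claim. ∎

### B.2 Proof of Theorem 4.2

We use the following result.

**Theorem B.1** (Regev and Stephens-Davidowitz, 2024). *Let $L$ be a lattice of rank $r$ all of whose sublattices have determinant at least one. Then $\sum_{y\in L}e^{-\pi\tau^2\|y\|^2}\le3/2$ for $\tau=10(\log r+2)$.*

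*The lattice.* Keep $\Pi$ and $\nu$ from Appendix A.1. Let $U$ be the image of $\Pi$, which has dimension $r=(Q-1)^k$. Define
$$L=\Big\{y\in\mathbb Z^Q:\sum_ay_a=0\Big\}^{\otimes k}.$$
This lattice spans $U$ and is a direct summand of $\mathbb Z^{[Q]^k}$. Every homomorphism $L\to\mathbb Z$ therefore extends to $\mathbb Z^{[Q]^k}$, so the dual lattice in $U$ is $L^*=\Pi\,\mathbb Z^{[Q]^k}$.

Each tensor factor has rank $Q-1$ and Gram determinant $Q$. Hence $\det L=\alpha^r$ with $\alpha=Q^{k/(2(Q-1))}$. Note that $\sqrt\nu/\alpha=\beta_Q^k$.

*Lower bound.* Suppose $\operatorname{err}(f)\le\epsilon$ for all $f$. Then every $f\in U$ is the sum of an integer vector, an element of $\ker\Pi$, and a vector in the cube $[-\epsilon,\epsilon]^{Q^k}$. Applying $\Pi$ shows that the translates of the projected cube by $L^*$ cover $U$. The projected cube thus has volume at least $\det L^*=\alpha^{-r}$.

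Let $V$ be an $r\times Q^k$ matrix whose rows form an orthonormal basis of $U$. The projected cube is a zonotope of volume $(2\epsilon)^r\sum_S|\det V_S|$, where $S$ ranges over the sets of $r$ columns. Cauchy–Binet gives $\sum_S(\det V_S)^2=1$. By Cauchy–Schwarz,
$$\alpha^{-r}\le(2\epsilon)^r\binom{Q^k}r^{1/2}\le(2\epsilon)^r(e/\nu)^{r/2}.$$
Hence $\epsilon\ge\beta_Q^k/(2\sqrt e)\ge\beta_Q^k/4$.

*Sublattices.* We check that Theorem B.1 applies to $L/\alpha$, by a standard semistability argument (Grayson, 1984). Let $\mu$ be the minimum of $(\det L')^{1/\operatorname{rank}L'}$ over the nonzero sublattices $L'\subseteq L$. Minimizers are primitive, and primitive sublattices satisfy
$$\det(L_1+L_2)\det(L_1\cap L_2)\le\det L_1\det L_2.$$
The ranks on the two sides have the same sum, so the sum of two minimizers is a minimizer.

Take a minimizer of largest rank. Adding its image under any isometry of $L$ cannot increase its rank, so its span is invariant under all isometries of $L$. These include the group $S_Q^k$, which permutes the values of each attribute. This group acts irreducibly on $U$, because $U$ is an outer tensor product of absolutely irreducible standard representations. The minimizer therefore has full rank, and $\mu=\alpha$.

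Put $s=10(\log r+2)/\alpha$. Theorem B.1 now gives
$$\sum_{y\in L\setminus\{0\}}e^{-\pi s^2\|y\|^2}\le\tfrac12.\tag{3}$$

*Upper bound.* We use discrete Gaussians in the manner of Banaszczyk (1993). For $u\in U$, Poisson summation gives
$$\rho(u):=\sum_{z\in u+L^*}e^{-\pi\|z\|^2/s^2}=s^r\det L\sum_{y\in L}e^{-\pi s^2\|y\|^2}e^{2\pi\mathrm i\langle y,u\rangle}.$$
By (3), any two values of $\rho$ differ by a factor of at most 3.

Given $f$, draw $Y\in\Pi f+L^*$ with probability proportional to $e^{-\pi\|Y\|^2/s^2}$. For $b\in U$, completing the square yields
$$\mathbb E\,e^{2\pi\langle b,Y\rangle/s^2}=e^{\pi\|b\|^2/s^2}\,\frac{\rho(\Pi f-b)}{\rho(\Pi f)}\le3e^{\pi\|b\|^2/s^2}.$$
By Markov's inequality, $\Pr[|\langle u,Y\rangle|>\lambda]\le6e^{-\pi\lambda^2/s^2}$ for every unit vector $u\in U$.

The coordinate $Y(x)$ is the inner product of $Y$ with column $x$ of $\Pi$, which has length $\sqrt\nu$. Take $\lambda=s\sqrt{k\ln Q}$. A union bound over $x$ gives failure probability at most $6Q^{(1-\pi)k}<1$. So some $Y\in\Pi f+L^*$ satisfies
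$$\|Y\|_\infty\le s\sqrt{\nu k\ln Q}\le20(k\log Q)^{3/2}\beta_Q^k.$$
Finally, $Y=\Pi(f-Z)$ for an integer vector $Z$. Thus $f-Z-Y\in\ker\Pi$, and $\operatorname{err}(f)\le\|Y\|_\infty$. ∎

### B.3 Proof of Corollary 4.3

Let $Q=2^t\le n$. For $k=\lceil CQ\log n/\log Q\rceil$, inequality (2) gives $\beta_Q^k\le n^{-C/2}$. Also $k\log Q\le2Cn\log n$. For large $C$, Theorem 4.2 therefore implies (1) with $d=k$, and Protocol 1 uses messages of $O(\log n)$ bits.

Conversely, suppose every count has a summation protocol with $k$ players. Given $f:[Q]^k\to\mathbb R$, choose $a(v)\in\{0,\dots,n\}$ such that
$$\Big\|f(v)-\frac{a(v)}{n+1}\Big\|_{\mathbb T}\le\frac1{2(n+1)},$$
and set $g_i(v)=\mathbb I[a(v)\ge i]$. Correctness of the protocol for this count implies $\operatorname{err}(G/(n+1))\le\frac1{2(n+1)}$.

On the table whose rows all equal $v$, the count is $a(v)$. By (P2) and then (P1), we get $\operatorname{err}(f)\le1/(n+1)$. Since $f$ was arbitrary, Theorem 4.2 gives $\beta_Q^k\le4/(n+1)$. By (2), $k=\Omega(Q\log n/\log Q)$. ∎
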